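# Online Pricing with Offline Data: A Short Proof of the Phase Transitions and the Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits dynamic pricing under an unknown linear demand curve, when the seller holds $n$ offline observations before a horizon of $T$ periods begins. Bu, Simchi-Levi and Xu (2022) showed that, outside a corner case, the optimal regret is $\widetilde\Theta\big(\sqrt T\wedge \frac{T}{n\sigma^2+(n\wedge T)\delta^2}\big)$. Here $\sigma$ is the standard deviation of the historical prices, and $\delta$ is the distance from their mean to the optimal price.

We give a short proof of this theorem, including the corner case and the logarithmic factors. For the upper bound, we keep the original algorithms and replace the induction over the price trajectory by a one-period inequality, obtained by extrapolating a line from two points. For the lower bounds, we use a single two-point inequality and do not need the van Trees inequality. One argument covers both single and multiple historical prices.

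*Key words:* dynamic pricing, offline data, optimism, instance-dependent regret, two-point method

## 1. Introduction

A seller who starts experimenting with prices usually has records of earlier sales. These records reduce the cost of learning, by an amount that depends on how many there are and on the prices at which they were collected. Bu, Simchi-Levi and Xu (2022), henceforth BSX, determined this dependence for linear demand. Their answer is a compact formula with a long derivation. In this paper, we derive it from a few elementary inequalities.

### 1.1. The Model

In each period $t=1,\dots,T$, where $T\ge2$, the seller posts a price $p_t\in[l,u]\subset[0,\infty)$ and observes
$$D_t=d_{\theta^*}(p_t)+\varepsilon_t,\qquad d_\theta(p)=\alpha+\beta p\quad\text{for }\theta=(\alpha,\beta).$$
The unknown $\theta^*$ lies in a known nondegenerate rectangle $\Theta=[\alpha_{\min},\alpha_{\max}]\times[\beta_{\min},\beta_{\max}]$, with $\alpha_{\min}>0>\beta_{\max}$. The noise is i.i.d., with $\mathbb E e^{y\varepsilon_t}\le e^{y^2R^2/2}$ for all real $y$.

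The revenue $r(p;\theta)=p\,d_\theta(p)$ is maximized at $\psi(\theta)=\alpha/(2|\beta|)$, which is assumed to lie in $[l,u]$. The map $\psi$ is Lipschitz on $\Theta$, and we write $p^*=\psi(\theta^*)$. Since revenue is quadratic, the regret of a possibly randomized policy $\pi$ is
$$\mathrm{Reg}^\pi_\theta=\sum_{t=1}^T\mathbb E^\pi_\theta\big[r(\psi(\theta);\theta)-r(p_t;\theta)\big]=|\beta|\sum_{t=1}^T\mathbb E^\pi_\theta\big(p_t-\psi(\theta)\big)^2. \tag{1}$$

**Offline data.** Before period 1, the seller sees $n\ge0$ independent observations from the same model, taken at fixed prices $\hat p_1,\dots,\hat p_n\in[l,u]$. Define
$$\bar p=\frac1n\sum_i\hat p_i,\qquad \sigma^2=\frac1n\sum_i(\hat p_i-\bar p)^2,\qquad \delta=|\bar p-p^*|,\qquad N=n\sigma^2+(n\wedge T)\delta^2 .$$
If $n=0$, let $\sigma=0$ and let $\bar p$ be any price. The *generalized distance* $\delta$ is unknown to the seller.

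**Optimal regret.** Fix $K_0>0$, $\lambda_0\ge0$ and $\xi\in(0,1)$. A policy is *admissible* if its regret is at most $K_0\sqrt T(\log T)^{\lambda_0}$ on every instance. Let
$$\Theta_\delta=\{\theta\in\Theta:(1-\xi)\delta\le|\psi(\theta)-\bar p|\le(1+\xi)\delta\}.$$
The optimal regret $\mathrm{Reg}^*$ is the infimum over admissible policies of the supremum of (1) over $\theta\in\Theta_\delta$ and over noise distributions.

### 1.2. Research Question and Challenges

The main theorem of BSX consists of matching upper and lower bounds (their Theorems 1–4), which they summarize as
$$\mathrm{Reg}^*=\begin{cases}\widetilde\Theta(T\delta^2)&\text{in the corner case }\ \delta^2\lesssim \frac1{n\sigma^2}\lesssim \frac1{\sqrt T},\\[2pt] \widetilde\Theta\big(\sqrt T\wedge T/N\big)&\text{in the regular case (otherwise).}\end{cases} \tag{2}$$
Both $\widetilde\Theta$ and $\lesssim$ suppress logarithmic factors. We ask how much machinery (2) requires.

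The difficult term in the upper bound is $(n\wedge T)\delta^2$. BSX obtain it by showing that every online price stays at a distance of order $\delta$ from $\bar p$. Separated prices give accurate estimates, and accurate estimates give separated prices, so the two properties are proved together by induction. This takes two inductive lemmas with four cases each, and a third lemma for large $\sigma$. Their lower bounds use five applications of the multivariate van Trees inequality and two testing arguments.

### 1.3. Main Results and Technical Highlights

**Upper bound without induction.** We never show that prices are separated from $\bar p$. Let $e_t$ be the difference between the optimistic and true demand lines in period $t$. We prove that
$$\delta\,|p_t-p^*|\le C\big(|e_t(p_t)|+|e_t(\bar p)|\big).$$
This inequality does not involve earlier periods. The first term on the right is the one already summed in the textbook $\sqrt T$ analysis, and the offline data bound the second. Squaring and summing gives the inverse-square law (Theorem 1).

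**Lower bounds from one inequality.** We rotate a demand line about a pivot price and compare two nearby slopes. Three choices of the slope difference give all the lower bounds, including the one of order $\log T$ (Theorem 2).

**Scope.** We recover Theorems 1–4 of BSX with the same powers of $\log T$. Three points implicit in their proofs are made explicit here.

1. With their confidence radius, the printed logarithmic factors are obtained for $n$ polynomial in $T$. We also obtain them for every $n$, by removing $n$ from the radius.
2. In the lower bounds, $\delta$ is the generalized distance of some parameter in $\Theta$. The bound that uses admissibility also needs a vanishing margin between this parameter and the boundary of $\Theta$.
3. The corner-case upper bound carries an additive term, as it does in their Theorem 3.

Appendix C shows that none of these qualifications can simply be dropped. It is not needed for the proof.

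### 1.4. Structure and Notation

Section 2 discusses earlier work. Sections 3 and 4 present the upper and lower bounds, Section 5 combines them, and Section 6 concludes. Proofs not given in the text are in Appendices A and B.

We write $\wedge$ and $\vee$ for minimum and maximum, $\|x\|_V^2=x^\top Vx$, $b=|\beta_{\max}|$ and $1/0=\infty$. The positive constants $c,C$ may change from line to line. In Section 3 they depend only on $\Theta,l,u,R$ and the algorithm's parameter $K$. Afterwards they may also depend on $\xi,K_0,\lambda_0$.

## 2. Related Literature

### 2.1. Dynamic Pricing with Demand Learning

The model, the algorithms and the rates in this paper are those of BSX. So are the two pivots in Section 4 and the idea of combining admissibility with the Bretagnolle–Huber inequality. Lower bounds based on demand curves that cross at an uninformative price go back to Broder and Rusmevichientong (2012). Keskin and Zeevi (2014) established the $\sqrt T$ rate for linear demand, and the $\log T$ rate when one point of the curve is known. Their lower bounds use the van Trees inequality. We instead average a two-point bound over its location, in the manner of Ziv and Zakai (1969).

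The closest later work is Zhang, Zhu and Xie (2025), who treat contexts and biased offline data and recover (2) as a special case. Their algorithm intersects three ellipsoids. As described in their main text, on which our comparison rests, the dependence on $\delta$ again comes from a lemma placing online prices away from the offline price. Our proof has no such step, but it covers only the original model.

### 2.2. Linear Bandits

Confidence ellipsoids and the determinant argument in Lemma 2 are standard (Dani et al. 2008, Abbasi-Yadkori et al. 2011). Banerjee et al. (2023) show that, on curved action sets, low regret forces the smallest eigenvalue of the expected design matrix to grow like $\sqrt T$. Theorem 2(b) reflects the same phenomenon.

We import two general results, the self-normalized martingale inequality and the Bretagnolle–Huber inequality. Both are stated where they are used.

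## 3. Upper Bound on Regret

### 3.1. The Algorithms and Their Guarantee

Let $x(p)=(1,p)^\top$, $\lambda=1+u^2$, and
$$V_t=\lambda I+\sum_{i\le n}x(\hat p_i)x(\hat p_i)^\top+\sum_{j\le t}x(p_j)x(p_j)^\top .$$
Let $\hat\theta_t$ be the ridge estimate with penalty $\lambda$, computed from the offline data and the first $t$ online observations. For $m\ge0$ and $0<\epsilon\le T^{-2}$, set
$$\mathcal C_t=\{\theta\in\Theta:\|\theta-\hat\theta_t\|_{V_t}\le w_t\},\qquad w_t=R\sqrt{2\log\frac{1+t+m}{\epsilon}}+\sqrt{\lambda(\alpha_{\max}^2+\beta_{\min}^2)} .$$

**O3FU.** In period 1, charge the endpoint of $[l,u]$ farther from $\bar p$. For $t\ge2$, let $(p_t,\tilde\theta_t)$ maximize $r(p;\theta)$ over $[l,u]\times\mathcal C_{t-1}$, and charge $p_t$. If $\mathcal C_{t-1}$ is empty, charge $p_1$.

**M-O3FU.** Fix $K>1$, and let $L$ be the length of the interval $\psi(\mathcal C_0)$. If $n\sigma^2\ge\sqrt T$, $\mathcal C_0\neq\emptyset$ and $\operatorname{dist}(\bar p,\psi(\mathcal C_0))\le KL$, charge $\bar p$ in every period. Otherwise run O3FU.

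**Theorem 1.** *Let $\Lambda=\log\frac{1+m}{\epsilon}$. For every $\theta^*\in\Theta$, both algorithms satisfy*
$$\mathrm{Reg}^\pi_{\theta^*}\le C\Big(\Lambda\sqrt T\wedge\frac{\Lambda^2T}{N}\Big)+C .$$
*If $n\sigma^2\ge\sqrt T$, then M-O3FU also satisfies $\mathrm{Reg}^\pi_{\theta^*}\le C(T\delta^2+1)$.*

BSX use $m=n$ and $\epsilon=T^{-2}\wedge(n\sigma^2)^{-1}$, so that $\Lambda=O(\log T)$ when $n$ is polynomial in $T$. The choice $m=0$, $\epsilon=T^{-2}$ gives $\Lambda=2\log T$ for every $n$. Theorem 1 is then their Theorem 3. When $\sigma=0$, we have $N\le u^2T$, so the additive constant is absorbed and we obtain their Theorem 1.

### 3.2. The One-Period Inequality

The following deterministic lemma is the source of the dependence on $\sigma$ and $\delta$.

**Lemma 1.** *For $\theta\in\Theta$, put $e=d_\theta-d_{\theta^*}$, $p=\psi(\theta)$, $z=|p-p^*|$ and $\kappa=u/b$.*

*(i) We have $n\sigma^2z^2\le4\kappa^2\sum_i e(\hat p_i)^2$.*

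*(ii) If $\theta$ is optimistic, meaning that $r(p;\theta)\ge r(p^*;\theta^*)$, then*
$$z^2\le\kappa|e(p)|\qquad\text{and}\qquad \delta z\le\kappa\big(2|e(p)|+|e(\bar p)|\big).$$

*Proof.* The true demand line vanishes at $2p^*$, so
$$|e(2p^*)|=|\alpha+2\beta p^*|=2|\beta|z. \tag{3}$$
Since $e$ is affine, $(q-q')\,e(2p^*)=(2p^*-q')\,e(q)-(2p^*-q)\,e(q')$. Hence
$$|q-q'|\,z\le\kappa\big(|e(q)|+|e(q')|\big)\qquad\text{for all }q,q'\in[l,u]. \tag{4}$$

For (i), take $(q,q')=(\hat p_i,\bar p)$, square, and sum over $i$. Then use $n\,e(\bar p)^2\le\sum_ie(\hat p_i)^2$, which is Jensen's inequality.

For (ii), optimism gives
$$bz^2\le r(p^*;\theta^*)-r(p;\theta^*)\le r(p;\theta)-r(p;\theta^*)=p\,e(p),$$
which proves the first claim. The triangle inequality gives $\delta z\le|p-\bar p|\,z+z^2$. Bound the first term by (4) and the second by the first claim. ∎

The last step is what removes the induction. If $p$ is far from $\bar p$, the errors at these two prices control the whole line. If $p$ is close to $\bar p$, then $z$ is about $\delta$, and optimism alone bounds $\delta z$. The triangle inequality covers both situations, so we need not know which one occurs. Appendix A obtains Theorem 1 by summing Lemma 1 over the periods.

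## 4. Lower Bound on Regret

In this section the noise is $\mathcal N(0,R^2)$. Fix any $\theta^*\in\Theta$. Let $\delta$ be its generalized distance and $\rho\ge0$ its distance from the boundary of $\Theta$. For a policy $\pi$, write
$$W=\sup_{\theta\in\Theta_\delta}\mathrm{Reg}^\pi_\theta,\qquad A=\frac{\sqrt T}{(\log T)^{\lambda_0}} .$$

**Theorem 2.** *There are constants $c,C_1>0$ for which the following hold.*

*(a) Every policy has $W\ge c\,(T\delta^2\wedge\sqrt T\wedge T/N)$.*

*(b) If $\rho^2\ge C_1/A$, every admissible policy has $W+N\ge cA$.*

*(c) If $\sigma=0$ and $\delta\ge T^{-1/4}$, every policy has $W\ge c\log T$.*

The margin in (b) is of order $T^{-1/4}(\log T)^{\lambda_0/2}$, which is the size of the perturbation used by BSX. Every interior $\theta^*$ has this margin once $T$ is large.

The proof rotates a base demand line $\theta_0$ about a pivot price $q$:
$$\theta_s=\theta_0+s(-q,1),\qquad\text{so that}\qquad d_{\theta_s}(p)=d_{\theta_0}(p)+s(p-q).$$
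Define the pricing error and the accumulated information by
$$\ell_t(s)=\mathbb E^\pi_{\theta_s}\big(p_t-\psi(\theta_s)\big)^2,\qquad I_t(s)=\sum_{i\le n}(\hat p_i-q)^2+\sum_{j<t}\mathbb E^\pi_{\theta_s}(p_j-q)^2 .$$
For a suitable $\theta_0$ near $\theta^*$, the two-point method gives
$$\ell_t(s)+\ell_t(s+h)\ \ge\ c\,h^2\exp\Big(-\frac{h^2I_t(s)}{2R^2}\Big). \tag{5}$$
Part (a) keeps both parameters inside $\Theta_\delta$. Part (b) lets the second one leave $\Theta_\delta$ and bounds its regret by admissibility. Part (c) takes $h$ of order $t^{-1/2}$ and averages over $s$. Appendix B.1 gives the proof.

## 5. Phase Transitions and the Inverse-Square Law

Let $\delta_0^2=1/(\sqrt T\vee n\sigma^2)$. Theorem 2 has three consequences.

1. If $\delta\ge\delta_0$, then $T\delta^2\ge\sqrt T\wedge T/N$. Part (a) gives $W\ge c(\sqrt T\wedge T/N)$.
2. If $\delta<\delta_0$, then $T\delta^2\le\sqrt T$ and $N\delta^2\le n\sigma^2\delta^2+T\delta^4\le2$. Part (a) gives $W\ge cT\delta^2$.
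3. If $\delta<\delta_0$ and the hypotheses of (b) hold, item 2 gives $cA\le W+N\le CW+n\sigma^2$. Hence $W\ge cA$ whenever $n\sigma^2\le c_2A$, for a small constant $c_2$.

These are the bounds of Theorem 4 of BSX. For $\sigma=0$, they combine with part (c) to give their Theorem 2:
$$W\ge\begin{cases}c\Big(\big(\sqrt T\wedge\frac{T}{(n\wedge T)\delta^2}\big)\vee\log T\Big),&\delta\ge T^{-1/4},\\[4pt] c\,(T\delta^2\vee A),&\delta<T^{-1/4}.\end{cases}$$
Together with Theorem 1, they yield the precise form of (2).

**Corollary 1.** *Let $\lambda_0\ge1$ and let $K_0$ be sufficiently large.*

*(Regular case.) Suppose that $\delta\ge\delta_0$, or that $n\sigma^2\le c_2A$ and $\rho^2\ge C_1/A$. Then*
$$c\Big(\frac{\sqrt T}{(\log T)^{\lambda_0}}\wedge\frac TN\Big)\le\mathrm{Reg}^*\le C\Big(\sqrt T\log T\wedge\frac{T(\log T)^2}{N}\Big).$$

*(Corner case.) If $\delta<\delta_0$ and $n\sigma^2\ge\sqrt T$, then $cT\delta^2\le\mathrm{Reg}^*\le C(T\delta^2+1)$.*

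Formula (2) locates the boundary between the cases only up to logarithms. That boundary is the strip where $\delta<\delta_0$ and $c_2A<n\sigma^2<\sqrt T$. On it we obtain $cT\delta^2\le\mathrm{Reg}^*\le C\sqrt T\log T$, as do the proofs in Appendices B.1 and B.4 of BSX.

The phase transitions are the points at which the active term in these bounds changes. For example, take $\sigma=0$ and $\delta\ge T^{-1/4}$. Up to logarithms, the rate is $\sqrt T$ until $n$ reaches $\sqrt T/\delta^2$, then $T/(n\delta^2)$ until $n$ reaches $T$, and $1/\delta^2$ afterwards. The last two rates come from the two terms $e(\bar p)$ and $e(p)$ in Lemma 1(ii).

## 6. Conclusion

The value of offline data in linear pricing can be determined without following the trajectory of prices. Optimism and linear extrapolation give the upper bound one period at a time, and one rotation argument gives the lower bounds. It would be interesting to find a version of (4) for several products, where the appropriate generalized distance is less evident.

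## Appendix A. Proofs for Section 3

### A.1. Two Standard Estimates

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $X_k$ be predictable vectors, let $\eta_k$ be adapted and conditionally $R$-sub-Gaussian, and let $U\succ0$ be deterministic. Put $U_k=U+\sum_{j\le k}X_jX_j^\top$. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$\Big\|\sum_{j\le k}\eta_jX_j\Big\|^2_{U_k^{-1}}\le2R^2\log\frac{\sqrt{\det U_k/\det U}}{\gamma}\qquad\text{for all }k\ge0. \tag{6}$$

**Lemma 2.** *There is a constant $T_0>5$ such that the following hold under any policy.*

*(i) We have $\sum_{t\le T}\|x(p_t)\|^2_{V_{t-1}^{-1}}\le4\log(T+1)$.*

*(ii) For $T\ge T_0$, the event*
$$G=\{\|\hat\theta_t-\theta^*\|_{V_t}\le0.95\,w_t\text{ for all }0\le t<T\}$$
*has probability at least $1-5/T$.*

*Proof.* Since $x(p)x(p)^\top\preceq\lambda I\preceq V_0$, we have $V_t\preceq(t+1)V_0$.

(i) Each summand $y_t$ is at most 1, so $y_t\le2\log(1+y_t)$. Also $\prod_t(1+y_t)=\det V_T/\det V_0\le(T+1)^2$.

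(ii) Apply (6) to the offline observations followed by the online ones, with $U=V_0/4$ and $\gamma=5/T$. Then
$$U_{n+t}\preceq\tfrac54V_t\preceq5(t+1)U.$$
On the event in (6), the sum $S_t$ of the first $n+t$ terms therefore satisfies, for $t<T$,
$$\|S_t\|^2_{V_t^{-1}}\le\tfrac52R^2\log\big((t+1)T\big)\le\tfrac53R^2\log\big((t+1)T^2\big)\le\tfrac56w_t^2 .$$
From $\hat\theta_t-\theta^*=V_t^{-1}(S_t-\lambda\theta^*)$ we get $\|\hat\theta_t-\theta^*\|_{V_t}\le0.92\,w_t+\sqrt\lambda\,\|\theta^*\|$. Since $w_t\ge2R\sqrt{\log T}$, the last term is at most $0.03\,w_t$ for large $T$. ∎

### A.2. Proof of Theorem 1

Horizons $T<T_0$, the first period, and the complement of $G$ each contribute at most a constant to the regret. We therefore work on $G$ and, by (1), bound
$$Z=\sum_{t\ge2}z_t^2,\qquad z_t=|p_t-p^*|.$$
Put $w=w_{T-1}$. Since $\Lambda\ge2\log T>1$, we have $\log\frac{T+m}{\epsilon}\le\frac32\Lambda$. Thus $w\le2w_0$ and $w^2\le C\Lambda$.

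**Step 1: O3FU.** Because $\theta^*\in\mathcal C_{t-1}$, the parameter $\tilde\theta_t$ is optimistic, $p_t=\psi(\tilde\theta_t)$, and $\|\tilde\theta_t-\theta^*\|_{V_{t-1}}\le2w$. Let $e_t=d_{\tilde\theta_t}-d_{\theta^*}$. Cauchy–Schwarz and Lemma 2(i) give
$$\sum_{t\ge2}e_t(p_t)^2\le16w^2\log(T+1)\le C\Lambda^2.$$
Keeping only the offline part of $V_{t-1}$ gives
$$n\,e_t(\bar p)^2\le\sum_ie_t(\hat p_i)^2\le4w^2\le C\Lambda .$$
Now sum the three inequalities of Lemma 1 over $t\ge2$, squaring the last one first:
$$\begin{aligned}
n\sigma^2Z&\le C\Lambda T,\\
Z&\le\kappa\sum_t|e_t(p_t)|\le C\Lambda\sqrt T,\\
(n\wedge T)\delta^2Z&\le8\kappa^2\,T\sum_te_t(p_t)^2+2\kappa^2\,n\sum_te_t(\bar p)^2\le C\Lambda^2T .
\end{aligned}$$
The first and third lines add up to $NZ\le C\Lambda^2T$. This proves the first bound of the theorem whenever O3FU is run.

**Step 2: M-O3FU charges $\bar p$.** Here $Z\le T\delta^2$, which is the second bound. For the first, Lemma 1(i) applied to each $\theta\in\mathcal C_0$ gives $n\sigma^2L^2\le C\Lambda$. Since $p^*\in\psi(\mathcal C_0)$ and the test was passed, $\delta\le(K+1)L$. Therefore
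$$\sqrt T\,\delta^2\le n\sigma^2\delta^2\le C\Lambda,\qquad N\delta^2\le n\sigma^2\delta^2+T\delta^4\le C\Lambda^2 .$$
These give $T\delta^2\le C(\Lambda\sqrt T\wedge\Lambda^2T/N)$.

**Step 3: M-O3FU runs O3FU although $n\sigma^2\ge\sqrt T$.** Only the second bound remains. The test failed and $p^*\in\psi(\mathcal C_0)$, so $L\le\delta$. For $t\ge2$, let $\theta'=\theta^*+(\tilde\theta_t-\theta^*)/80$. This point lies in $\Theta$ by convexity. It also lies in $\mathcal C_0$, because
$$\|\theta'-\hat\theta_0\|_{V_0}\le0.95\,w_0+2w/80\le w_0 .$$
Its error function is $e_t/80$, so (3) gives $z_t\le C|\psi(\theta')-p^*|\le CL\le C\delta$. Hence $Z\le CT\delta^2$. ∎

## Appendix B. Proofs for Sections 4 and 5

### B.1. Proof of Theorem 2

We first choose a base line that leaves room to rotate.

**Lemma 3.** *There are a constant $c_0>0$ and a point $\theta_0$ with the following properties, for either pivot $q\in\{\bar p,\psi(\theta_0)\}$.*

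*(i) $\theta_s\in\Theta_\delta$ for $|s|\le c_0\delta$, and $\theta_s\in\Theta$ for $|s|\le c_0\rho$.*

*(ii) $|\psi(\theta_s)-\psi(\theta_{s'})|\ge c|s-s'|$ whenever $\theta_s,\theta_{s'}\in\Theta$.*

*Proof.* Let $\theta_{\rm mid}$ be the center of $\Theta$ and $r_0$ its distance from the boundary. Let $\eta=c_1\delta\le\frac12$, for a small constant $c_1$. By convexity, $\Theta$ contains the disc of radius $\rho/2+\eta r_0$ about $(1-\eta)\theta^*+\eta\theta_{\rm mid}$. Obtain $\theta_0=(\alpha_0,\beta_0)$ by moving the center of this disc a distance $\eta r_0/2$ along the $\alpha$-axis, in a direction that increases $|d_\theta(\bar p)|$.

Then $\Theta$ contains the disc of radius $(\rho+\eta r_0)/2$ about $\theta_0$. Points within $\eta r_0/2$ of $\theta_0$ are within $C\eta$ of $\theta^*$. As $\psi$ is Lipschitz, they belong to $\Theta_\delta$ when $c_1$ is small. Since $\|\theta_s-\theta_0\|\le\sqrt\lambda\,|s|$, this proves (i).

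For (ii), observe that
$$\psi(\theta_s)=\frac q2+\frac{d_{\theta_0}(q)}{2|\beta_0+s|}, \tag{7}$$
so it suffices to show $|d_{\theta_0}(q)|\ge c$. At $q=\psi(\theta_0)$, the demand is $\alpha_0/2\ge\alpha_{\min}/2$. At $q=\bar p$, the construction and $|\bar p-\psi(\theta_0)|\le2\delta$ give
$$|d_{\theta_0}(\bar p)|\ge\frac{c_1r_0\delta}{2}\vee\Big(\frac{\alpha_{\min}}2-2|\beta_{\min}|\delta\Big)\ge c .\qquad∎$$

**Step 1: the two-point inequality.** Suppose $\theta_s,\theta_{s+h}\in\Theta$. Let $P$ and $Q$ be the corresponding laws of the data before period $t$, together with the policy's internal randomness. The mean demands at price $p$ differ by $h(p-q)$, so the chain rule gives $\mathrm{KL}(P\|Q)=h^2I_t(s)/(2R^2)$.

The Bretagnolle–Huber inequality states that $\int dP\wedge dQ\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov 2009, Lemma 2.6). By Lemma 3(ii), for every value of $p_t$,
$$(p_t-\psi(\theta_s))^2+(p_t-\psi(\theta_{s+h}))^2\ge ch^2.$$
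Integrating against $dP\wedge dQ$ proves (5).

**Step 2: parts (a) and (b).** Since $\theta_0\in\Theta_\delta$, we have $\sum_t\ell_t(0)\le W/b$ and $|\psi(\theta_0)-\bar p|\le2\delta$. Hence
$$I_t(0)\le\begin{cases}n\sigma^2+4n\delta^2+W/b,&q=\psi(\theta_0),\\ n\sigma^2+8T\delta^2+2W/b,&q=\bar p.\end{cases}$$
Use the first pivot if $n\le T$ and the second otherwise, so that $I_t(0)\le C(N+W)$. Summing (5) over $t$ gives
$$\mathrm{Reg}^\pi_{\theta_0}+\mathrm{Reg}^\pi_{\theta_h}\ge cTh^2\qquad\text{if }\theta_h\in\Theta\text{ and }h^2(N+W)\le1. \tag{8}$$

For (a), take $h=c_0\delta\wedge(N+W)^{-1/2}$. Both parameters are in $\Theta_\delta$, so (8) gives $W\ge cT(\delta^2\wedge N^{-1}\wedge W^{-1})$. Thus $W\ge cT\delta^2$, or $W\ge cT/N$, or $W^2\ge cT$.

For (b), take $h=c_0\rho\wedge(N+W)^{-1/2}$. Admissibility bounds the left side of (8) by $2K_0T/A$, so $h^2\le C/A$. For large $C_1$, this rules out $h=c_0\rho$. Therefore $N+W=h^{-2}\ge cA$.

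**Step 3: part (c).** Use $q=\bar p$. Since $\sigma=0$, we have $I_t(s)\le tu^2$. Put $a=c_0\delta$. For $\sqrt T\le t\le T$, take $h=c_0t^{-1/2}\le a$. Then (5) gives
$$\ell_t(s)+\ell_t(s+h)\ge c/t\qquad\text{for all }s\in[-a,0].$$
Integrating over $s$ shows that the average of $\ell_t$ over $[-a,a]$ is at least $c/t$. Every $\theta_s$ with $|s|\le a$ belongs to $\Theta_\delta$, so
$$W\ge\frac b{2a}\int_{-a}^a\sum_t\ell_t(s)\,ds\ge c\sum_{\sqrt T\le t\le T}\frac1t\ge c\log T .\qquad∎$$

### B.2. Proof of Corollary 1

The lower bounds are items 1–3 of Section 5. For the upper bounds, use M-O3FU with $m=0$ and $\epsilon=T^{-2}$, which is admissible by Theorem 1. All parameters in $\Theta_\delta$ have generalized distance comparable to $\delta$. Theorem 1 therefore gives both upper bounds, with an additive constant.

It remains to remove this constant in the regular case. If $n\sigma^2\le T$, then $T/N\ge c$, and the constant is absorbed.

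If $n\sigma^2>T$, then $N\le Cn\sigma^2$. Project the offline least-squares estimate onto $\Theta$, and let $\check p$ be the optimal price of the projection. The least-squares errors in the slope and intercept are sub-Gaussian, with variance proxies $R^2/(n\sigma^2)$ and $R^2(\sigma^2+\bar p^2)/(n\sigma^2)$. Projection and $\psi$ are Lipschitz, so
$$\mathbb P_\theta\big(|\check p-\psi(\theta)|>y\big)\le4e^{-cn\sigma^2y^2}\qquad\text{for all }\theta\in\Theta,\ y>0. \tag{9}$$
Charging $\check p$ throughout has regret at most $CT/(n\sigma^2)$ on every instance. This policy is admissible and attains $CT/N$. ∎

## Appendix C. On the Qualifications in Section 1.3

**The radius.** With $m=n$, the printed upper bound cannot hold uniformly in $n$. Fix $T\ge T_0$, $\sigma=0$, and an interior $\theta^*$ with $d_{\theta^*}(\bar p)\neq0$. Consider the segment
$$J=\{\theta\in\Theta:d_\theta(\bar p)=d_{\theta^*}(\bar p)\}.$$
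On $J$ we have $\|\theta-\theta^*\|_{V_t}\le C\sqrt T$. As $n\to\infty$, however, $w_t\to\infty$ and $w_t/\sqrt n\to0$. So on $G$, the sets $\mathcal C_t$ eventually contain $J$ and shrink to it.

Along $J$, the optimal revenue $(d_{\theta^*}(\bar p)+|\beta|\bar p)^2/(4|\beta|)$ is strictly convex. The optimistic parameters therefore approach the endpoints of $J$, whose optimal prices differ from $p^*$ by (7). The limiting regret is of order $T$.

**The distance and the margin.** For an arbitrary number $\delta$, the class $\Theta_\delta$ can be empty. To see why Theorem 2(b) needs a margin, take $\theta^*=(\alpha_{\max},\beta_{\max})$, $\bar p=p^*$ and $\sigma=0$. Then $\delta=N=0$ and $\Theta_\delta=\{\theta^*\}$. This parameter uniquely maximizes the optimal revenue $\alpha^2/(4|\beta|)$ over $\Theta$. On $G$, O3FU therefore charges $p^*$ from period 2 onward. With $m=0$ and $\epsilon=T^{-2}$, it is an admissible policy with $W\le C$.

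**The additive term.** At $\delta=0$, zero regret under Gaussian noise requires charging $\bar p$ almost surely. By absolute continuity, the policy then does so under every parameter, so it is not admissible for large $T$.

The additive 1 in Corollary 1 can nevertheless be replaced by $T^{-k}$ for any fixed $k$, with $C$ and $K_0$ depending on $k$. Let $\tau^2=C_k\log T/\sqrt T$. Charge $\bar p$ throughout if $|\check p-\bar p|\le\tau$, and charge $\check p$ otherwise. Inequality (9) holds whenever $n\sigma^2>0$. In the corner case it bounds this policy's regret by $C\sqrt T\log T$ on every instance. For large $C_k$, it also shows that on $\Theta_\delta$ the policy charges $\bar p$ except with probability at most $T^{-k-1}$. Hence $\mathrm{Reg}^*\le C(T\delta^2+T^{-k})$.
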